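\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eqd}{\stackrel d=}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}
\newtheorem{question}{Question}

\title{Tridiagonal random matrices, an inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiply the i.i.d.\ off-diagonal entries $b_k$ of a tridiagonal matrix by a
slowly varying deterministic profile with limiting distribution $T$. Babet and
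Popescu showed that the limiting spectral law is a scale mixture. We ask whether
this single law determines both $T$ and $b$. We prove that it does, up to signs
and one scale factor, among pairs for which $\log|b|$ and $\log|T|$ have all
moments, $\log|T|$ is moment determinate, and $\log|b|$ is constant or satisfies
a weak Cram\'er condition. For nonconstant $|b|$, the profile law can be read
from any neighbourhood of the origin, because Dyson's singularity has a universal
two-parameter form to all orders. We prove this for the Lyapunov exponent and,
under Cram\'er's condition, for the integrated density of states. Without a
profile, the limit determines the law of $|b|$ under no assumption. Joint
uniqueness can fail if $b$ has an atom at zero or if $\log|T|$ is only required
to have a fixed number of moments.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Tridiagonal random matrices go back to Dyson's work on a disordered chain of
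oscillators \cite{Dy53}; see \cite{Fo21} for a modern account. In Dyson's
solvable model the off-diagonal entries are i.i.d. In the $\beta$-Hermite model
of Dumitriu and Edelman \cite{DE02} they concentrate around a deterministic
curve. Popescu \cite{P09} and Babet and Popescu \cite{BP25} combined the two
features. Up to a negligible diagonal and the order of the basis, the model of
\cite{BP25} is
\[
X_N^\sigma=\begin{bmatrix}
0&\sigma_{1,N}b_1&&\\
\sigma_{1,N}b_1&0&\ddots&\\
&\ddots&\ddots&\sigma_{N-1,N}b_{N-1}\\
&&\sigma_{N-1,N}b_{N-1}&0
\end{bmatrix},
\]
where the $b_k$ are i.i.d.\ copies of a real variable $b$ and the profile
$(\sigma_{k,N})$ is deterministic. The case $\sigma\equiv1$ is called the simple
model and is written $X_N$.

\begin{theorem}[\cite{BP25}]\label{BP}
Let $\E b^2<\infty$. The empirical spectral distribution $\mu_{X_N}$ converges
weakly almost surely to a symmetric law $\mu_b$. If
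\[
\frac1{N-1}\sum_{k<N}\delta_{(\sigma_{k,N},\sigma_{k+1,N})}
\Rightarrow\mathcal L(T,T),
\]
then $\mu_{X_N^\sigma}$ converges weakly almost surely to
$\mu_{T,b}:=\mathcal L(TX)$, where $X\sim\mu_b$ is independent of $T$. Every law
of $T$ arises from some profile.
\end{theorem}

We study the inverse question: \emph{can the profile and the disorder be
separated, given only $\mu_{T,b}$?} Signs are invisible, and so is the change
$(T,b)\mapsto(\kappa T,b/\kappa)$. Even allowing for this, a positive answer
looks unlikely, since one law has to determine two. There is also an immediate
counterexample. For any $b$ and $b'$,
\begin{equation}\label{swap}
\mu_{T,b}=\mu_{T',b'}\qquad\text{if }T\sim\mu_{b'}\text{ and }T'\sim\mu_b.
\end{equation}

Nevertheless the answer is positive for a large class of pairs, which includes
the power profiles of \cite{P09}. Disorder creates a singularity of $\mu_b$ at
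the origin. We show that, to all orders in $1/\log E$, this singularity depends
on $b$ through two numbers only. It therefore acts as a known kernel, from which
$T$ can be deconvolved.

Kotowski and Vir\'ag \cite{KV17} proved that
$\mu_b([-E,E])\sim\operatorname{Var}(\log|b|)/\log^2E$ whenever the variance is
finite and positive. De Moor, Sadel and Schulz-Baldes \cite{DSS23,DSS24} obtained
the leading terms of the integrated density of states and of the Lyapunov
exponent, with error bounds, for compactly supported disorder. These results do
not see the profile, since even the variance of $\log|T|$ enters only in the
third term.

The closest earlier results concern the random field Ising chain with a centred
field. Following a strategy of Derrida and Hilhorst \cite{DH83}, Giacomin and
Greenblatt \cite{GG22} and Collin, Giacomin, Greenblatt and Hu \cite{CGGH25}
showed that its free energy at large coupling $J$ is $\kappa_1/(2J+\kappa_2)$ up
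to a small remainder. The remainder decays faster than every power of $J$ when
the field has all moments and a convolution power with a density; see also
\cite{Co25}. Formula \eqref{eq:G} below is the analogue for $X_N$, and we take
from these papers the idea of using the invariant measure of a one-sided chain.
We replace their contraction estimate by a Poisson equation with an explicit
solution. This lets us treat discrete laws, and it lets the spectral parameter
approach the real axis, which gives the density of states itself. We know of no
earlier expansion of the latter to all orders outside exactly solvable cases, and
of no earlier work on the inverse question.

\subsection{Preliminaries}

The notation $O(r^{-\infty})$ means $O(r^{-K})$ for every $K$ as $r\to+\infty$.
Logarithms and square roots are principal branches, and
$\widehat g(\omega)=\int e^{i\omega x}g(x)\,dx$.

Changing one entry $b_k$ is a perturbation of rank at most two. By truncation and
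the rank inequality \cite[Theorem~A.43]{BS10}, Theorem~\ref{BP} therefore holds
for every real $b$. For any coupling of $b$ and $b'$, the same inequality gives
\begin{equation}\label{rank}
\sup_x\bigl|\mu_b((-\infty,x])-\mu_{b'}((-\infty,x])\bigr|\le2\,\p(b\ne b').
\end{equation}

\begin{definition}
For $r\in\R$, set
\[
n_{T,b}(r):=\mu_{T,b}([-e^{-r},e^{-r}]),\qquad
G_{T,b}(r):=\frac12\int\log\Bigl(1+\frac{e^{-2r}}{\lambda^2}\Bigr)
\,d\mu_{T,b}(\lambda).
\]
When $T\equiv1$ we write $n_b$ and $G_b$. Put
$v_b:=\operatorname{Var}(\log|b|)$.
\end{definition}

Under the assumptions below, $G_b(r)$ is the Lyapunov exponent of the simple
model at the energy $ie^{-r}$, written through the Thouless formula.

\subsection{Main result}

\begin{assumptions}
We use the following conditions.
\begin{itemize}
\item[(A1)] $b\ne0$ almost surely, and $\log|b|$ has moments of all orders.
\item[(A2)] For some integer $A\ge0$,
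\[
\liminf_{|\omega|\to\infty}|\omega|^A\bigl(1-\bigl|\E|b|^{i\omega}\bigr|\bigr)>0.
\]
\item[(A3)] $T\ne0$ almost surely, and $\log|T|$ has moments of all orders.
\end{itemize}
A pair $(T,b)$ is \emph{admissible} if (A1) and (A3) hold and either (A2) holds
or $|b|$ is constant.
\end{assumptions}

\begin{remark}
Condition (A2) is a weak Cram\'er condition. The case $A=0$ is Cram\'er's
condition, which holds if the law of $b$ has an absolutely continuous part.
Condition (A2) also holds if $\log|b|$ has atoms $x_0,x_1,x_2$ such that
$(x_2-x_0)/(x_1-x_0)$ is irrational and not a Liouville number. It fails for
lattice laws, in particular when $|b|$ takes two values.
\end{remark}

\begin{theorem}\label{main}
Let $(T,b)$ and $(T',b')$ be admissible, and suppose that the law of $\log|T|$ is
determined by its moments.
\begin{enumerate}
\item If $|b|$ is not constant and $\mu_{T,b}$, $\mu_{T',b'}$ agree on a
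neighbourhood of $0$, then $|T'|\eqd\kappa|T|$ for some $\kappa>0$.
\item If $\mu_{T,b}=\mu_{T',b'}$, then there is $\kappa>0$ such that
\[
|T'|\eqd\kappa|T|\qquad\text{and}\qquad|b'|\eqd|b|/\kappa.
\]
\end{enumerate}
\end{theorem}

The conditions on $T$ hold whenever $\E|T|^{\varepsilon}$ and
$\E|T|^{-\varepsilon}$ are finite for some $\varepsilon>0$. The proof rests on
two results about the simple model.

\begin{theorem}[Uniqueness without a profile]\label{unique}
For arbitrary real random variables $b$ and $b'$, the equality $\mu_b=\mu_{b'}$
implies $|b|\eqd|b'|$.
\end{theorem}

For bounded entries this follows from the path expansion of \cite{P09}, because
the $2k$th moment of $\mu_b$ is $2\E b^{2k}$ plus a polynomial in lower moments.
That argument is not available for a general $b\in L^2$.

\begin{theorem}[Dyson's singularity to all orders]\label{dyson}
Under (A1) and (A2), there is a constant $c_b\in\R$ such that
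\begin{equation}\label{eq:G}
G_b(r)=\frac{v_b}{r+c_b}+O(r^{-\infty}).
\end{equation}
If (A2) holds with $A=0$, then also
\begin{equation}\label{eq:n}
\mu_b([-e^{-r},e^{-r}])=\frac{v_b}{(r+c_b)^2+\pi^2/4}+O(r^{-\infty}).
\end{equation}
\end{theorem}

Finally, neither the condition $b\neq0$ nor the need for all moments in (A3) can
be removed from Theorem~\ref{main}(2).

\begin{theorem}[Failure of uniqueness]\label{sharp}
\leavevmode
\begin{enumerate}
\item For every $k$ there are $b,b'$ with bounded densities on $[1,2]$, whose
laws are not dilates of each other, and $T,T'>0$ with $\log T,\log T'\in L^k$,
such that $\mu_{T,b}=\mu_{T',b'}$.
\item Let $|T|$ be bounded away from $0$ and $\infty$. There are $b,b'\in L^2$
such that $\mu_{T,b}=\mu_{b'}$. Each has an atom of mass less than one at $0$ and
satisfies (A1) and (A2) conditionally on being nonzero.
\end{enumerate}
\end{theorem}

\paragraph{\textbf{Structure of the paper.}}
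Section~\ref{s:simple} proves Theorems~\ref{unique} and~\ref{dyson}.
Section~\ref{s:general} proves Theorem~\ref{main} and gives examples.
Section~\ref{s:sharp} proves Theorem~\ref{sharp}.

\section{The simple tridiagonal model}\label{s:simple}

\subsection{Continued fractions and uniqueness}

Let $t\in\C\setminus(-\infty,0]$ and $\theta=\arg t$. Put
$\mathcal C_t:=\{x+yt:x,y\ge0\}$ and $\Lambda:=1/\cos(\theta/2)$. The cone
$\mathcal C_t$ is stable under $z\mapsto t/(1+z)$, and projection on its bisector
gives
\begin{equation}\label{cone}
|z_1|+\dots+|z_j|\le\Lambda|z_1+\dots+z_j|,\qquad z_1,\dots,z_j\in\mathcal C_t.
\end{equation}
The next formula is Dyson's \cite{Dy53}. We include a proof in the generality
that we need.

\begin{lemma}\label{fraction}
If $\E\log^+|b|<\infty$, there is a $\mathcal C_t$-valued variable $\xi$,
independent of $b$, such that $\xi\eqd tb^2/(1+\xi)$ and
\[
\Omega_b(t):=\frac12\int\log(1+t\lambda^2)\,d\mu_b(\lambda)=\E\log(1+\xi).
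\]
\end{lemma}

\begin{proof}
The determinants $Z_N=\det(I+i\sqrt tX_N)$ satisfy
$Z_{N+1}=Z_N+tb_N^2Z_{N-1}$, with $Z_0=Z_1=1$. Thus $\xi_N:=Z_{N+1}/Z_N-1$
satisfies $\xi_0=0$ and $\xi_N=tb_N^2/(1+\xi_{N-1})\in\mathcal C_t$. Since the
spectrum is symmetric,
\[
\frac1N\sum_{j<N}\log(1+\xi_j)=\frac12\int\log(1+t\lambda^2)\,d\mu_{X_N}(\lambda),
\]
first for $t>0$ and then by analytic continuation. The rank inequality gives
$\E\mu_{X_N}(|\lambda|>2B)\le4\p(|b|>B)$. By uniform integrability, the
expectation of the right side tends to $\Omega_b(t)$.

By \eqref{cone}, $|1+\xi_j|\ge1/\Lambda$ and $|\xi_j|\le\Lambda|t|b_j^2$. Hence
the laws $N^{-1}\sum_{j<N}\mathcal L(\xi_j)$ are tight and integrate
$\log(1+\cdot)$ uniformly. Any limit point is stationary and has the required
property.
\end{proof}

Both theorems of this section come from one symmetry. For
$z,z'\in\mathcal C_t$ and $x\ge0$,
\begin{equation}\label{exchange}
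\begin{split}
q(z,z',x)&:=\log(1+z)+\log\Bigl(1+z'+\frac{tx}{1+z}\Bigr)\\
&=\log(1+z)+\log(1+z')+\log\Bigl(1+\frac{tx}{(1+z)(1+z')}\Bigr).
\end{split}
\end{equation}
Indeed, the two lines are continuous in $x$, have the same exponential, and agree
at $x=0$. In particular $q$ is symmetric in $z$ and $z'$.

\begin{proof}[Proof of Theorem~\ref{unique}]
For $\Re\zeta>0$ and $r>0$, define
\[
H(\zeta):=\E\arg\Bigl(1+\frac{b^2}{\zeta^2}\Bigr)
-\E\arg\Bigl(1+\frac{b'^2}{\zeta^2}\Bigr),\qquad
\overline H(r):=\sup_{\Re\zeta\ge r}|H(\zeta)|.
\]
The function $H$ is bounded and harmonic. Hence
$|\nabla H|\le2\overline H(r-1)$ on $\{\Re\zeta\ge r\}$ for $r\ge2$. Choose $B$
with $\p(|b|>B)+\p(|b'|>B)\le1/4$. Let $\Re y\ge r\ge2B+2$ and $t=y^{-2}$.

We first prove an inequality for two laws with finite $\log^+$ moments, without
assuming $\mu_b=\mu_{b'}$. Take $\xi,\xi'$ from Lemma~\ref{fraction}, with
$\xi,\xi',b,b'$ independent. Stationarity gives
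\begin{align*}
\E q(\xi,\xi',b^2)&=\Omega_b(t)+\E\log(1+\xi+\xi'),\\
\E q(\xi',\xi,b'^2)&=\Omega_{b'}(t)+\E\log(1+\xi+\xi').
\end{align*}
Subtract, and use the second line of \eqref{exchange}:
\[
\Im\bigl(\Omega_b(t)-\Omega_{b'}(t)\bigr)=\E H(\zeta),\qquad
\zeta:=y\sqrt{1+\xi}\sqrt{1+\xi'}.
\]
The number $y\xi$ is a nonnegative combination of $y$ and $1/y$, so
$\Re(y(1+\xi))\ge r$. The same holds for $\xi'$. In the right half-plane,
$\Re(\sqrt z\sqrt{z'})\ge\sqrt{\Re z\,\Re z'}$, and therefore $\Re\zeta\ge r$.

The fixed-point equation shows that $|\xi|$ is stochastically dominated by
$b^2/(|y|r)$, and likewise for $\xi'$. With probability at least $3/4$, both
$|\xi|$ and $|\xi'|$ are thus at most $B^2/(|y|r)\le1/4$. On this event
$|\zeta-y|\le3B^2/r$. Estimating $\E|H(\zeta)-H(y)|$, we obtain
\begin{equation}\label{eq:H}
|H(y)|\le\bigl|\Im\Omega_b(t)-\Im\Omega_{b'}(t)\bigr|
+\frac12\overline H(r)+\frac{6B^2}r\overline H(r-1).
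\end{equation}

Inequality \eqref{eq:H} extends to arbitrary laws, with $\Im\Omega_b(t)$ read as
$\frac12\int\arg(1+t\lambda^2)\,d\mu_b$. To see this, apply it to
$b\ind_{\{|b|\le j\}}$ and $b'\ind_{\{|b'|\le j\}}$, with the same $B$. As
$j\to\infty$, the functions $H$ converge uniformly, and the integrals converge by
\eqref{rank}.

If $\mu_b=\mu_{b'}$, taking the supremum over $y$ gives
$\overline H(r)\le12B^2r^{-1}\overline H(r-1)$. So $\overline H$ decays faster
than every exponential. The holomorphic function
\[
F(\zeta):=2\zeta\Bigl(\E\frac1{\zeta^2+b^2}-\E\frac1{\zeta^2+b'^2}\Bigr)
\]
has modulus $|\nabla H|$. It is bounded on $\{\Re\zeta\ge2\}$, and its supremum
on $\{\Re\zeta=r\}$ decays faster than every exponential. The three lines theorem
gives $F\equiv0$. Thus $b^2$ and $b'^2$ have the same Stieltjes transform.
\end{proof}

\subsection{The one-sided chain}

Assume (A1) and (A2) for the rest of this section. Replacing $b$ by $\kappa b$
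replaces $r$ by $r+\log\kappa$ in $G_b$ and $n_b$. We may therefore suppose that
$u:=\log b^2$ is centred. Let $u'$ be an independent copy, and put
\[
s^2:=\E u^2=4v_b,\qquad D:=u'-u,\qquad\phi(\omega):=\E e^{i\omega u},\qquad
f(w):=\log(1+e^w).
\]
Note that $f(w)-w=f(-w)$ for $|\Im w|<\pi$. Condition (A2) excludes lattice laws,
so for some $a>0$,
\begin{equation}\label{cramer}
1-|\phi(\omega)|^2\ge a\min(\omega^2,|\omega|^{-A}),\qquad\omega\neq0.
\end{equation}
All constants in the estimates below depend only on the order $K$, on $a$ and
$A$, and on upper bounds for the moments of $u$. This uniformity is used in
Section~\ref{s:sharp}.

The quantity to be estimated is
\[
\gamma=\gamma(L):=2\Omega_b(e^L)-L,\qquad0\le\Im L<\pi.
\]
In the coordinate $w=\log\xi$, two steps of the continued fraction are
\begin{equation}\label{steps}
w_1=L+u-f(w),\qquad w_2=L+u'-f(w_1)=f(w)+D-f(-w_1).
\end{equation}
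As $\Re L\to\infty$, the two-step chain becomes $w\mapsto f(w)+D$. This is a
critical affine recursion in logarithmic coordinates, whose invariant measure
goes back to \cite{BBE97}. We construct that measure together with the estimates
we need.

Fix an independent variable $V$ with a smooth even density supported in $[-1,1]$,
and set $\chi_r(w):=\p(w\le r+V)$. Put $d_K:=3+A(K+2)$.

\begin{lemma}\label{edge}
There are a Radon measure $m$ on $\R$ and a real number $c$, with $|c|\le C$,
such that the following hold.
\begin{itemize}
\item[(a)] The measure $m$ is invariant for the chain $w\mapsto f(w)+D$, and
$\int f(-w)\,dm(w)=s^2$.
\item[(b)] $m([x,x+1])\le C$ for all $x$, and
$m((-\infty,-x])=O(x^{-\infty})$.
\item[(c)] $\int\chi_r\,dm=r+c+O(r^{-\infty})$. If $r\ge2$ and $g$ is smooth and
supported in $[r/2,3r/2]$, then
\[
\Bigl|\int g\,dm-\int g\,dx\Bigr|\le C_Kr^{-K}\|g\|_{C^{d_K}}.
\]
\end{itemize}
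\end{lemma}

\begin{proof}
Let $L\ge1$ be real, and let $w=\log\xi$ be independent of $u,u'$. Then
$w,w_1,w_2$ have the same integrable law. Taking expectations in the first
equation of \eqref{steps} gives $\gamma=2\E f(w)-L=\E f(-w)>0$. Set
$m_L:=s^2\gamma^{-1}\mathcal L(w)$.

Since $|w_2-w-D|\le f(-w)+f(-w_1)$, we have for every $x$
\[
\E|w-x+D|-\E|w-x|\le2\gamma.
\]
By symmetry, $\E|y+D|-|y|\ge(\E|D|-|y|)_+$. Also $\E|D|\ge\E(1-\cos D)\ge a$. It
follows that $m_L([x,x+1])\le C$. Moreover $\p(w\le0)\le\gamma/\log2$, so
\[
m_L((-\infty,x])\le C(1+x_+).
\]
Because $w_1\le L+u$, we have $\p(w\le L+2s)\ge3/4$. Hence $\gamma\ge1/(CL)$.

Next, \eqref{steps} can be written as
\begin{equation}\label{inverse}
e^{-w_2}=e^{-L-u'}+e^{-f(w)-D}.
\end{equation}
As $f(w)\ge\max(w,0)$, this gives for $x\ge1$
\[
m_L((-\infty,-x])\le CL\,\p(u\le1-L-x)
+C\,\E\bigl[(2-x-D)\ind_{\{D\le1-x\}}\bigr].
\]
The right side is $O(x^{-\infty})$ uniformly in $L$. So the measures $m_L$
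satisfy (b) uniformly, and $\int f(-w)\,dm_L=s^2$. Let $m$ be a vague limit point
as $L\to\infty$. It inherits both properties.

A function $g\in C_c^1(\R)$ is a bounded Lipschitz function of $e^{-w}$. By
\eqref{inverse},
\[
|\E g(w)-\E g(f(w)+D)|\le C_g\E\min(1,e^{-L-u'})=O(L^{-2})=o(\gamma).
\]
The function $x\mapsto\E g(f(x)+D)$ is bounded, continuous, and $O(x^{-2})$ at
$+\infty$. The uniform bounds (b) let us pass to the limit, which proves (a).

For (c), put $M(x):=m((-\infty,x])$ and $\psi(x):=m(\{w:w\le x<f(w)\})$. By
Fubini's theorem, $\int\psi=s^2$, and by (b) all moments of $\psi$ are finite.
Invariance says that
\[
\E M(x-D)-M(x)=\E\psi(x-D).
\]
In tempered distributions, this reads
$(|\phi|^2-1)\widehat M=|\phi|^2\widehat\psi$. By \eqref{cramer}, the function
$\omega^2/(1-|\phi|^2)$ is smooth, has derivatives of polynomial growth, and
equals $s^{-2}$ at $0$. Multiplying by it, we find that $M''$ has Fourier
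transform
\[
\Xi:=\frac{\omega^2|\phi|^2\widehat\psi}{1-|\phi|^2},\qquad\Xi(0)=1.
\]
Let $m_0$ be the distribution with $\widehat m_0=(\Xi-1)/(-i\omega)$. This is a
smooth function, and
\begin{equation}\label{symbol}
|\widehat m_0^{(j)}(\omega)|\le C_j(1+|\omega|)^{1+A(j+1)}.
\end{equation}
In particular, the convolution of $m_0$ with a test function is a Schwartz
function. The distribution $m-\ind_{[0,\infty)}-m_0$ has derivative zero, and its
convolution with a test function tends to zero at $-\infty$. Hence
$m=\ind_{[0,\infty)}+m_0$.

Convolving with the density of $V$ and integrating over $(-\infty,r]$ proves the
first claim of (c), with $c=\widehat m_0(0)$. For the second, write
$\langle m_0,g\rangle=\langle x^{K+1}m_0,x^{-K-1}g\rangle$. The Fourier transform
of $x^{-K-1}g$ is at most $C_Kr^{-K}\|g\|_{C^{d_K}}(1+|\omega|)^{-d_K}$ in
modulus. Parseval's identity and \eqref{symbol}, with $j=K+1$, finish the proof.
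\end{proof}

\subsection{The singularity at the origin}

\begin{proposition}\label{complex}
Let $L=2r+i\theta$, with $r\ge10$ and $0\le\theta<\pi$, and let
$\Lambda=1/\cos(\theta/2)$. For every $K$,
\[
|(L+2c)\gamma(L)-s^2|\le C_K\Lambda^{d_K}r^{1-K}.
\]
\end{proposition}

\begin{proof}
Write $\approx$ for equality up to an error of this size for every $K$. Since
$d_K\ge3$, errors $O(\Lambda^2r^{-\infty})$ are allowed.

\smallskip\noindent\emph{The Poisson equation.}
The strip $\Sigma=\{0\le\Im w\le\theta\}$ is stable under $f$ and under
$w\mapsto L+u-w$. With $t=e^L$, define
\[
h(w):=2\E\log(1+\xi+e^w)-2\E\log(2+\xi)-w.
\]
This function is holomorphic near $\Sigma$, and $h(0)=0$. The ratio
$p=e^w/(1+\xi+e^w)$ satisfies $p'=p(1-p)$, and $|p|\le\Lambda$ by \eqref{cone}.
Also $|f'(-w)|\le\Lambda f'(-\Re w)$ by \eqref{cone}. Thus, on $\Sigma$,
\begin{equation}\label{bounds}
|h^{(j)}(w)|\le C_j\Lambda^j\quad(j\ge1),\qquad|f(-w)|\le\Lambda f(-\Re w).
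\end{equation}
Take expectations in $q(\xi,e^w,b^2)=q(e^w,\xi,b^2)$. By Lemma~\ref{fraction},
\[
\Omega_b(t)+\E\log(1+\xi+e^w)=f(w)+\E\log\bigl(1+\xi+e^{L+u-f(w)}\bigr).
\]
Equivalently,
\begin{equation}\label{poisson}
\gamma=f(-w)+\E h(L+u-f(w))-h(w),\qquad w\in\Sigma.
\end{equation}
At $w=0$ this gives $|\gamma|\le C\Lambda r$.

\smallskip\noindent\emph{Integration against $m$.}
Let $w\le r+1$ be real. In \eqref{steps} we then have $\Re w_1\ge r+u-2$, so
$\E|f(-w_1)|=O(\Lambda r^{-\infty})$. Add \eqref{poisson} at $w$ to the
expectation of \eqref{poisson} at $w_1$. By \eqref{steps} and \eqref{bounds},
\[
2\gamma=f(-w)+\E h(f(w)+D)-h(w)+O(\Lambda^2r^{-\infty}),
\]
uniformly in $w\le r+1$. Integrate against $\chi_r\,dm$, and apply invariance to
$\chi_rh\in L^1(m)$. Lemma~\ref{edge} gives
\begin{equation}\label{balance}
2(r+c)\gamma\approx s^2+\int\widetilde J\,dm,
\end{equation}
where
\[
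\widetilde J(w):=\E\bigl[h(f(w)+D)\bigl(\chi_r(w)-\chi_r(f(w)+D)\bigr)\bigr].
\]
Define $J$ by the same formula with $w$ in place of $f(w)$.

If $|w-r|\ge r/4$, the bracket in $\widetilde J$ vanishes unless
$|D|\ge|f(w)-r|-1$. Thus, in this region and for every $K$,
\[
|\widetilde J(w)|\le C_K\Lambda(r+w_+)^{-K},\qquad\text{and similarly}\qquad
|J(w)|\le C_K\Lambda(r+|w|)^{-K}.
\]
On $[r/2,3r/2]$ we have $|\widetilde J-J|\le C\Lambda re^{-r/2}$ and
$|J^{(j)}|\le C_j\Lambda^{\max(j,1)}r$. Insert a smooth cutoff at scale $r$,
supported in that interval and equal to one on $[3r/4,5r/4]$. Parts (b) and (c)
of Lemma~\ref{edge} yield
\begin{equation}\label{flux}
\int\widetilde J\,dm\approx\int J\,dw=\E\bigl[Q(r+V+D)-Q(r+V)\bigr],
\end{equation}
where $Q$ is a primitive of $h$ on $\Sigma$.

\smallskip\noindent\emph{Evaluation of the boundary term.}
Put $\Theta(w):=\gamma w+Q(w)+\E Q(L+u-w)$. By \eqref{poisson},
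\[
\Theta'(w)=f(-w)+\E\bigl[h(L+u-f(w))-h(L+u-w)\bigr].
\]
Hence $|\Theta'(w)|\le C\Lambda^2f(-\Re w)$ on $\Sigma$. For $x\in[r-1,r+1]$, the
segment from $x$ to $L+u'-x$ lies in $\Sigma$. Its length is at most $|u'|+6$,
and its points have real part at least $r-1-|u'|$. Therefore
\[
0\approx\E\Theta(L+u'-x)-\Theta(x)=\gamma(L-2x)+\E Q(x+D)-Q(x).
\]
Average over $x=r+V$. The right side of \eqref{flux} is then
$\approx-\gamma(L-2r)$, and \eqref{balance} becomes $(L+2c)\gamma\approx s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dyson}]
For $\theta=0$ we have $\Lambda=1$, so
\[
\int\log(e^{-2r}+\lambda^2)\,d\mu_b(\lambda)=\gamma(2r)
=\frac{2v_b}{r+c}+O(r^{-\infty}).
\]
Monotone convergence gives $\int\log\lambda^2\,d\mu_b=0$. In particular $\mu_b$
has no atom at zero, and the identity $f(w)-w=f(-w)$ gives
\[
\gamma(L)=\int\log(1+e^{-L}\lambda^{-2})\,d\mu_b(\lambda).
\]
Thus $G_b(r)=\gamma(2r)/2$, which proves \eqref{eq:G}. For an uncentred law the
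constant is $c_b=c+\E\log|b|$.

Now let $A=0$, so that $d_K=3$ for all $K$. Take $\theta=\pi-\delta^2$ with
$0<\delta<1$. For $0<x\le e^{-2\delta}$,
\[
0\le\arg(1+xe^{i\theta})\le\frac{x\sin\theta}{1-x}\le\frac\delta2.
\]
The values of this argument at $x$ and $1/x$ sum to $\theta$. It is therefore at
least $\pi-2\delta$ for $x\ge e^{2\delta}$. With $x=e^{-2r}\lambda^{-2}$, we get
\[
\pi n_b(r+\delta)-2\delta\le-\Im\gamma(2r+i\theta)\le\pi n_b(r-\delta)+\delta.
\]
Since $\Lambda\le C\delta^{-2}$, Proposition~\ref{complex} gives, for large $r$
and every $K'$,
\[
-\Im\gamma(2r+i\theta)
=\frac{\pi v_b}{(r+c)^2+\pi^2/4}+O(\delta^2+\delta^{-6}r^{-K'}).
\]
Apply these bounds at $r-\delta$ and $r+\delta$, with $\delta=r^{-K}$ and
$K'=7K$. This proves \eqref{eq:n}.
\end{proof}

\section{The general tridiagonal model}\label{s:general}

\subsection{Separating the profile from the disorder}

The coefficients of the singularity of $\mu_{T,b}$ are the moments of a translate
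of $\log|T|$.

\begin{proposition}\label{expansion}
Let $(T,b)$ be admissible, and put $\tau=\log|T|$. If $|b|$ is not constant, then
for every $K$,
\[
G_{T,b}(r)=v_b\sum_{j=0}^{K-1}\frac{(-1)^j\,\E(\tau+c_b)^j}{r^{j+1}}
+O(r^{-K-1}).
\]
If $|b|$ is constant, then $G_{T,b}(r)=O(r^{-\infty})$.
\end{proposition}

\begin{proof}
By definition, $G_{T,b}(r)=\E G_b(r+\tau)$. The function $G_b$ is nonnegative,
decreasing and $1$-Lipschitz. By (A3), the event $\{|\tau|>r/2\}$ therefore
contributes $O(r^{-\infty})$. On its complement, use \eqref{eq:G} and expand
$1/(r+\tau+c_b)$ in a finite geometric series. If $|b|$ is constant, then $\mu_b$
is an arcsine law. Its density is bounded near zero, so $G_b(r)=O(e^{-r})$ and
the same splitting applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\tau=\log|T|$ and $\tau'=\log|T'|$. If the two spectral laws agree near
zero, then $G_{T,b}(r)-G_{T',b'}(r)=O(e^{-2r})$. The expansions in
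Proposition~\ref{expansion} must therefore coincide. In particular $v_b=v_{b'}$,
so $|b|$ and $|b'|$ are both constant or both nonconstant.

In the nonconstant case, $\tau+c_b$ and $\tau'+c_{b'}$ have the same moments. By
determinacy they have the same law. This proves (1), with
$\kappa=e^{c_b-c_{b'}}$.

For (2), suppose first that $|b|$ is not constant. By (1),
$\mu_{T,b}=\mu_{T,\kappa b'}$. For $X\sim\mu_b$ and $X'\sim\mu_{\kappa b'}$, this
means that
\[
\E e^{i\omega\tau}\,\bigl(\E|X|^{i\omega}-\E|X'|^{i\omega}\bigr)=0,
\qquad\omega\in\R.
\]
The first factor cannot vanish on an open interval. If it vanished near
$\omega_0$, then $\E[\tau^je^{i\omega_0\tau}]=0$ for all $j$. Weighting the law
of $\tau$ by $1+\cos(\omega_0x)$, or by $1+\sin(\omega_0x)$, would then preserve
all its moments. Determinacy would force
$\cos(\omega_0\tau)=\sin(\omega_0\tau)=0$ almost surely, which is impossible.

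The second factor thus vanishes on a dense set, and hence everywhere. Both laws
are symmetric, so $\mu_b=\mu_{\kappa b'}$. Theorem~\ref{unique} gives
$|b|\eqd\kappa|b'|$.

If $|b|$ and $|b'|$ are constant, note that the arcsine law $\mu_1$ satisfies
\[
\int|\lambda|^{i\omega}\,d\mu_1(\lambda)
=\frac{\Gamma(1+i\omega)}{\Gamma(1+i\omega/2)^2}\ne0.
\]
Dividing by this factor gives $|T||b|\eqd|T'||b'|$. We take $\kappa=|b|/|b'|$.
\end{proof}

\subsection{Examples}

\begin{example}[Power profiles]
For $\sigma_{k,N}=(k/N)^\alpha$ with $\alpha\ge0$, we have $T=U^\alpha$ with $U$
uniform on $[0,1]$, and $\operatorname{Var}(\log T)=\alpha^2$. Let $b$ satisfy
(A1) and Cram\'er's condition. Expanding $n_{T,b}(r)=\E n_b(r+\log T)$ by
\eqref{eq:n} gives
\[
n_{T,b}(r)=\frac{a_0}{r^2}+\frac{a_1}{r^3}+\frac{a_2}{r^4}+O(r^{-5}),
\]
where, with $Y=\log T+c_b$,
\[
a_0=v_b,\qquad a_1=-2v_b\E Y,\qquad a_2=v_b\bigl(3\E Y^2-\pi^2/4\bigr).
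\]
The exponent is therefore given by a formula that does not involve the law of
$b$:
\[
\alpha^2=\frac{a_2}{3a_0}-\frac{a_1^2}{4a_0^2}+\frac{\pi^2}{12}.
\]
\end{example}

\begin{example}[Exchanging the factors]
In \eqref{swap}, let $b$ and $b'$ satisfy (A1) and Cram\'er's condition. Then
$\p(\log|T|\le-r)\sim v_{b'}/r^2$. Hence $\log|T|$ has infinite variance, and
(A3) fails.
\end{example}

\section{The role of the assumptions}\label{s:sharp}

\subsection{Profiles with finitely many logarithmic moments}

We find two disorder laws whose spectral limits share finitely many invariants,
and absorb the remaining difference in the profile.

\begin{proof}[Proof of Theorem~\ref{sharp}(1)]
Take an integer $k\ge2$, and put $d=2k+2$. Cut $[1,2]$ into $d+5$ equal
intervals, and let the law of $b$ range over the mixtures of the uniform laws on
them. These form a simplex $\mathcal S$ of dimension $d+4$. Some weight is always
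at least $1/(d+5)$, so \eqref{cramer} holds uniformly on $\mathcal S$ with $A=0$.
Consequently \eqref{eq:n} is uniform on $\mathcal S$. Write
\[
n_b(r)=\ind_{\{r<0\}}+\ind_{\{r\ge0\}}\ell_b(r)+e_b(r),\qquad
\ell_b(r):=\frac{v_b}{(r+c_b)^2+\pi^2/4}.
\]
The remainder $e_b$ vanishes for $r\le-\log4$. It is bounded and
$O(r^{-\infty})$, uniformly on $\mathcal S$.

The variance $v_b$ is continuous on $\mathcal S$, and so is $n_b(r)$ by
\eqref{rank}. The constant $c_b$ is the uniform limit of $\sqrt{v_b/n_b(r)}-r$,
so it is continuous too. By dominated convergence,
\[
\mathcal L(b)\longmapsto
\Bigl(v_b,\ c_b,\ \Bigl(\int r^je_b(r)\,dr\Bigr)_{0\le j\le d}\Bigr)\in\R^{d+3}
\]
is continuous. By the Borsuk--Ulam theorem, two distinct laws $b,b'$ have the
same image. They are not dilates of each other, since
$c_{\kappa b}=c_b+\log\kappa$.

Let $\varphi_b$ be the characteristic function of $-\log|X|$ for $X\sim\mu_b$.
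Then
\[
\varphi_b(\omega)=1+i\omega\,\widehat e_b(\omega)
+i\omega\int_0^\infty e^{i\omega r}\ell_b(r)\,dr.
\]
Since $\ell_b=\ell_{b'}$, the difference $\varphi_b-\varphi_{b'}$ is smooth and
vanishes to order at least $d+2$ at zero. Applying $(\omega\partial_\omega)^j$ to
the last integral replaces $\ell_b$ by the integrable function
$(-1-r\partial_r)^j\ell_b$. Hence
$|\varphi_{b'}^{(j)}(\omega)|\le C_j|\omega|^{-j}$ for $0<|\omega|\le1$.

Choose a smooth even cutoff $\beta$, equal to one near zero and supported in a
small interval on which $\varphi_{b'}\ne0$. Then
$\beta(\varphi_b-\varphi_{b'})/\varphi_{b'}$ is of class $C^{d+1}$. It is the
Fourier transform of a real function $\eta$ with
\[
|\eta(y)|\le C(1+|y|)^{-d-1},\qquad\int\eta=0.
\]

Let $g$ be the convolution of the probability density proportional to
$(1+x^2)^{-k}$ with a Schwartz probability density whose Fourier transform has
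compact support. Then $g$ has a finite $k$th moment, $\widehat g$ has compact
support, and $g$ inherits from the first factor the bound
\[
|g(x-y)-g(x)|\le C|y|(1+|y|)^{2k}g(x).
\]
For $R\ge1$, put $g_R(x)=g(x/R)/R$. Since $\int\eta=0$,
\[
|g_R*\eta|\le\frac CR\Bigl(\int|\eta(y)|(1+|y|)^{2k+1}\,dy\Bigr)g_R.
\]
For large $R$, the function $\widetilde g_R:=g_R+g_R*\eta$ is therefore a
probability density bounded by $2g_R$. Moreover $\beta=1$ on the support of
$\widehat g_R$. If $-\log T$ has density $g_R$ and $-\log T'$ has density
$\widetilde g_R$, then
\[
\E (T')^{-i\omega}\,\varphi_{b'}=\widehat g_R(1+\widehat\eta)\varphi_{b'}
=\widehat g_R\varphi_b=\E T^{-i\omega}\,\varphi_b.
\]
Thus $\mu_{T,b}=\mu_{T',b'}$.
\end{proof}

\subsection{Entries that may vanish}

When most entries vanish, the map $\mathcal L(b)\mapsto\mu_b$ is a small
perturbation of a linear one. It can then be inverted by a contraction argument.

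\begin{proof}[Proof of Theorem~\ref{sharp}(2)]
For $u\in\R^k$, let $\lambda_j(u)$, $1\le j\le\lceil k/2\rceil$, be the ordered
logarithms of the positive eigenvalues of the simple matrix with off-diagonal
entries $e^{u_1},\dots,e^{u_k}$. Define
\[
P_k(g_1,\dots,g_k):=\sum_j(\lambda_j)_\#(g_1\otimes\dots\otimes g_k),\qquad
\Psi_p(g):=\sum_{k\ge1}p^{k-1}P_k(g,\dots,g).
\]
Here $P_1$ is the identity. Suppose that $b=0$ with probability $1-p$, and that
otherwise $\log b$ has density $g$. The zero entries cut $X_N$ into blocks, and
blocks with $k$ edges occur with frequency $(1-p)^2p^k$, as in the Bernoulli
example of \cite{BP25}. The image of $\mu_b|_{\R\setminus\{0\}}$ under
$\log|\cdot|$ is therefore $2p(1-p)^2\Psi_p(g)$.

Let $\rho$ be the probability density proportional to $e^{-3|x|}(1+|x|)^{-2}$.
Then $\log\rho$ is $5$-Lipschitz and $\rho*\rho\le C\rho$. We claim that
\begin{equation}\label{blocks}
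P_k(\rho,\dots,\rho)\le C^k\rho.
\end{equation}
The positive eigenvalues are the singular values of the block that links odd and
even vertices. Adding $y$ to $u_i$ multiplies the rows and columns with indices
$i+1,i+3,\dots$ by $e^y$, and those with indices $i+2,i+4,\dots$ by $e^{-y}$.
This changes each singular value by a factor in $[e^{-|y|},e^{|y|}]$. At $u=0$
the eigenvalues are $2\cos(j\pi/(k+2))$, so
\[
|\lambda_j(u)|\le k+\sum_i|u_i|.
\]
Under $\rho^{\otimes k}$, the sum has density at most $C^k\rho$. The law $\nu$ of
$\lambda_j$ thus satisfies $\nu([x-1,x+1])\le C^k\rho(x)$, after enlarging $C$.
Adding $y$ to every $u_i$ adds $y$ to $\lambda_j$. Hence
$\nu(I)\le e^{5k}\nu(I+y)$ for Borel sets $I$ and $|y|\le1$. Averaging over $y$
gives
\[
\nu(I)\le e^{5k}\int_I\nu([x-1,x+1])\,dx,
\]
and \eqref{blocks} follows.

Work in the Banach space with norm $\|g\|=\|g/\rho\|_\infty$. By positivity and
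\eqref{blocks}, the multilinear map $P_k$ has norm at most $C^k$. On each fixed
ball, $\Psi_p-\mathrm{Id}$ thus has norm and Lipschitz constant $O(p)$ as
$p\to0$.

Let $\nu_T$ be the law of $\log|T|$. It has compact support, so convolution with
it is bounded on this space and $\nu_T*\rho\ge\varepsilon\rho$ for some
$\varepsilon>0$. For small $p$, the contraction principle gives $g'$ with
\[
\Psi_p(g')=\nu_T*\Psi_p(\rho),\qquad\|g'-\nu_T*\rho\|=O(p).
\]
In particular $g'>0$ for small $p$. Comparing total masses,
\[
\sum_{k\ge1}p^{k-1}\lceil k/2\rceil\Bigl(\int g'\Bigr)^k
=\sum_{k\ge1}p^{k-1}\lceil k/2\rceil,
\]
so $\int g'=1$. Define $b$ from $(p,\rho)$ and $b'$ from $(p,g')$. The symmetric
probability measures $\mu_{T,b}$ and $\mu_{b'}$ agree off zero, and hence
everywhere. Both $\rho$ and $g'$ are densities bounded by $Ce^{-3|x|}$. This
gives $b,b'\in L^2$ and the conditional forms of (A1) and (A2).
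\end{proof}

\section*{Remarks and open questions}

\begin{remark}
Theorem~\ref{main} recovers the law of $|T|$, but not the positions at which the
profile takes its values. Theorem~\ref{BP} shows that these positions cannot be
recovered from the limit.
\end{remark}

\begin{question}[Lattice disorder]
Does Theorem~\ref{main} hold without (A2), for instance when $|b|$ takes two
values? Our proof does not cover this case. For the Ising chain with a lattice
field, a periodic term is predicted at third order; see the discussion in
\cite{Co25}. This is the order at which the variance of $\log|T|$ appears.
\end{question}

\begin{question}[Indeterminate profiles]
Can moment determinacy be dropped from Theorem~\ref{main}(2) when (A3) is kept?
The construction for Theorem~\ref{sharp}(1) matches only finitely many moments
and does not decide this.
\end{question}

\end{document}
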